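# Convex Group Clustering in the Plane: A Short Proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *total within group distance* (TWGD) of a partition of a point set is the sum of the distances between points that share a group. Estivill-Castro showed that minimising it over partitions whose groups have disjoint convex hulls is intractable already in the plane. His reduction routes variable circuits through clause components and crossing components.

We give a reduction with no routing and no crossing components. The point set is given by two formulas, and its correctness follows from one inequality, the pigeonhole principle and parity. We obtain NP-hardness for exact Euclidean distances, and NP-completeness under the usual convention that distances are rounded to a prescribed precision. For exact distances, membership in NP is shown to be equivalent to an open question on sums of square roots.

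KEYWORDS: clustering, convex hulls, computational geometry, NP-completeness.

## 1 Introduction

A natural way to assess a clustering is to add up the distances inside its groups. For spatial data one may also ask that the groups occupy separate regions. Estivill-Castro [2] combined the two requirements in the following problem.

**Definition 1.1** *For a finite set $G\subset\Re^m$, let $\mathrm{cost}(G)$ be the sum of the distances $d(s,t)$ over all unordered pairs of points of $G$. For a partition $P=G_1|\ldots|G_p$ into non-empty groups, let*

$$\mathrm{TWGD}(P)=\sum_{k=1}^{p}\mathrm{cost}(G_k).$$

*The partition is* CH-DISJOINT *if the convex hulls of its groups are pairwise disjoint. An instance of the* CH-DISJOINT TWGD *problem is a set $S$ of $n$ rational points with integers $p$ and $B$. The question is whether $S$ has a* CH-DISJOINT *partition $P$ into $p$ groups with $\mathrm{TWGD}(P)<B$.*

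Distances are *exact* if $d(s,t)$ is the Euclidean distance $\|s-t\|$. They are *rounded* if $d(s,t)=2^{-b}\lceil 2^b\|s-t\|\rceil$, where the integer $b\ge0$ is fixed or given in unary. Rounding is the customary way to place Euclidean problems in NP [3, 4].

Theorem 3.1 of [2] states that the planar problem is NP-complete. The argument given there concerns hardness and does not discuss precision. We prove hardness for both kinds of distance, and membership in NP for rounded distances. We do not prove membership for exact distances, and Section 4 shows precisely what that would require.

Three lines of earlier work are close to ours.

1. The proof in [2] follows the style of Megiddo and Supowit [8]. It builds a closed circuit for each variable of a 3-SAT formula and leads it to the relevant clauses. Turns, padding and crossings all have to be accounted for in the cost.

2. Partitioning planar points into triangles of least total perimeter is NP-hard [11, 12]. So is tiling a region with L-trominoes [9], for which a recent simplified proof appears in [1]. These results suggest other routes to the theorem, but they rest on a planar NP-complete problem, a drawing of its instances, and wire and vertex gadgets. From this line we take the idea of a budget that admits only the cheapest shapes. As we recall, the 3-4-5 triangle also appears in [11, 12].

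3. Papadimitriou's reduction for Euclidean $p$-median [10] and Vattani's for planar $k$-means [13] use parallel rows, each with two good clusterings, and extra points that must join the row above or the row below. We borrow this layout.

Our descriptions of [10–13] are from memory, and none of the results above is used in the proof. The only hardness result we assume is that of SAT.

The simplification comes from a lattice in which a straight triple and a bent triple cost the same. A count forces one straight triple into each row, and its position records a Boolean choice. The bent triples pass constraints across the rows.

Section 2 identifies the cheap groups of this lattice. Section 3 proves the theorem. Section 4 treats membership in NP for exact distances, and Section 5 closes with some remarks.

**Notation:** For integers $x$ and $y$, we write $\langle x,y\rangle$ for the point $(3x,4y)$. We call $x$ its *position* and $y$ its *level*. The set of all these points is $\Lambda$.

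## 2 The lattice restriction

Two points of $\Lambda$ on the same level are at distance 3 if they are neighbours, and at least 6 otherwise. Two points on different levels are at distance 4 if they are vertical neighbours, and at least 5 otherwise.

We call the following three kinds of group *tight*.

(a) A *domino* is two consecutive points on one level. It costs $3$.

(b) A *bar* is three consecutive points on one level. It costs $3+3+6=12$.

(c) A *hook* is a domino together with a vertical neighbour of one of its points. The added point is the *tip*, and the point of the domino directly above or below it is its *foot*. A hook costs $3+4+5=12$.

**Lemma 2.1** *A partition $P$ of $n$ points of $\Lambda$ into $p$ groups satisfies $\mathrm{TWGD}(P)<9n-15p+1$ if and only if all its groups are tight. This holds for exact and for rounded distances.*

**Proof:** A tight group of $k$ points costs exactly $9k-15$. Summing over the groups, it is enough to show that every other group of $k$ points costs at least $9k-14$. Rounding preserves integer distances and decreases no distance, so we may take distances to be exact.

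For $k=1$ the bound is negative. For $k=2$, a pair that is not a domino costs at least 4.

For $k=3$ we need a cost of at least 13. A triple on three levels costs at least $4+4+8$. A triple on one level that is not a bar costs at least $3+6+9$. A triple on two levels that is not a hook costs at least $3+5+5$ if it contains a domino, and at least $6+4+4$ if it does not.

In particular, every triple costs at least 12. In a group of $k\ge4$ points each pair lies in $k-2$ triples, so the group costs at least

$$\frac{12}{k-2}\binom k3=2k(k-1)=9k-14+(k-2)(2k-7)>9k-14.\qquad\square$$

**Lemma 2.2** *Disjoint tight groups have disjoint convex hulls.*

**Proof:** The horizontal and vertical lines through $\Lambda$ divide the plane into faces: lattice points, open edges and open rectangles. If the hull of a domino, bar or hook meets a face, then the group contains more than half of the vertices of that face. Namely, it contains the point itself, both ends of the edge, or three corners of the rectangle. Hence the hulls of two disjoint tight groups cannot meet the same face. □

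## 3 CH-DISJOINT TWGD is NP-hard in the plane

**Theorem 3.1** *In every fixed dimension $m\ge2$, the* CH-DISJOINT TWGD *problem is NP-hard with exact distances and NP-complete with rounded distances.*

**Proof:** With rounded distances the partition is a certificate. Its cost can be computed in polynomial time, and whether two hulls meet is a linear feasibility problem. For hardness it suffices to treat $m=2$, since further coordinates can be set to zero.

We reduce from SET SPLITTING [4, 7]. Given sets $A_1,\ldots,A_q\subseteq\{1,\ldots,r\}$, this asks whether the elements can be coloured *left* and *right* so that every $A_j$ contains both colours. SAT reduces to it in a standard way. Take as elements the literals and one extra element $f$. Take the set $\{u,\neg u\}$ for each variable $u$ and the set $C\cup\{f\}$ for each clause $C$, and read the colour of $f$ as "false".

*The instance.* Put $M=4q+5$ and $x_{ij}=4j+\big(|A_j\cap\{1,\ldots,i\}|\bmod 2\big)$. The set $S$ consists of

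$$\begin{array}{lll}
\text{the row points} & \langle x,\,2i\rangle, & 1\le i\le r,\quad -M\le x\le M,\\[2pt]
\text{the tokens} & \langle \pm x_{ij},\,2i+1\rangle, & 0\le i\le r,\quad 1\le j\le q.
\end{array}$$

Let $n=|S|$, $p=rM$ and $B=9n-15p+1$. This instance can be written down in polynomial time.

*Row $i$* consists of the $2M+1$ points on level $2i$. For each $j$, the $r+1$ tokens with the plus sign form the *right column* of $A_j$, and their mirror images form its *left column*. We number the tokens of a column by $i=0,\ldots,r$, so that row $i$ runs between tokens $i-1$ and $i$ (see Fig. 1). Two facts are immediate from the definition.

(i) Tokens $i-1$ and $i$ of a column of $A_j$ have different positions if and only if $i\in A_j$. In the right column the two positions are then $4j$ and $4j+1$, in some order.

(ii) The positions of tokens in different columns differ by at least 3.

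```
                  v               v
row 3   o=o=o o-o o-o o-o o-o o-o o-o o-o o-o
                ^                   v
row 2   o-o o-o o-o o-o o-o o-o o-o o-o o=o=o
                ^                   v
row 1   o-o o-o o-o o-o o-o o-o o-o o-o o=o=o
                  ^               ^
x =    -9        -4       0       4         9
```

Figure 1: The whole instance for $r=3$, $q=1$ and $A_1=\{1,3\}$, with elements 1 and 2 coloured right and element 3 coloured left. Bars are drawn `o=o=o` and dominoes `o-o`. Each token is an arrowhead pointing at its foot.

*From a colouring to a partition.* Suppose that every $A_j$ contains both colours. If $i$ is coloured right, make the three rightmost points of row $i$ a bar, and cut the rest of the row into $M-1$ dominoes. Since $-M$ is odd, each domino starts at an odd position. Thus positions $4j$ and $4j+1$ lie in different dominoes for every $j$. If $i$ is coloured left, use the mirror image. This gives $rM=p$ groups, and every row point with $|x|\le4q+1$ lies in a domino.

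For the right column of $A_j$, choose an element $h\in A_j$ coloured right. Attach each of the tokens $0,\ldots,h-1$ to the domino directly above it, and each of the tokens $h,\ldots,r$ to the domino directly below it. Only row $h$ receives two of these tokens, and by (i) they go to different dominoes. Treat the left column symmetrically, using an element of $A_j$ coloured left.

By (ii), no domino receives tokens from two columns. So all $p$ groups are tight. The partition costs less than $B$ by Lemma 2.1 and is CH-DISJOINT by Lemma 2.2.

*From a partition to a colouring.* Suppose that a partition of $S$ into $p$ groups costs less than $B$. By Lemma 2.1 all its groups are tight. By (ii) no two tokens form a domino. So each group is a bar in a row, a domino in a row, or a domino in a row with one token as its tip.

Thus each group meets exactly one row, in an interval of two or three points. A row has $2M+1$ points, so it is cut into at most $M$ intervals. As there are $rM$ groups, every row is cut into exactly $M$ intervals, and therefore contains exactly one bar. Colour $i$ right if the bar of row $i$ lies entirely at positive positions, and left otherwise.

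Consider the right column of $A_j$. Its $r+1$ tokens have their feet in $r$ rows, so two of them have their feet in the same row $i$. These must be tokens $i-1$ and $i$. A group contains at most one token, so the two feet lie in different groups, and in particular are distinct. By (i), $i\in A_j$ and the feet have positions $4j$ and $4j+1$.

Row $i$ is therefore cut between these two positions. There are $M-4j$ points to the right of the cut. This number is odd, so these points include the bar, and $i$ is coloured right.

The same argument for the left column gives an element of $A_j$ whose bar lies entirely at negative positions, and that element is coloured left. Hence every $A_j$ contains both colours. □

## 4 Membership in NP with exact distances

This section plays no part in the proof of Theorem 3.1. If arithmetic, comparisons and square roots of real numbers are unit-cost operations, the partition is also a certificate for exact distances. On a Turing machine, checking its cost is an instance of the following problem.

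LENGTH SUM: given non-zero vectors $v_1,\ldots,v_k\in\mathbb Z^2$ and an integer $B$, decide whether $\sum_i\|v_i\|<B$.

This comparison is the classical obstacle to placing the exact Euclidean travelling salesman problem in NP [3]. To our knowledge it is still open whether LENGTH SUM is in NP. Kamata, Oka and Uno [5] discuss its signed version, and prove an equivalence like the next one for a polygon assembly problem.

**Proposition 4.1** *The planar* CH-DISJOINT TWGD *problem with exact distances is in NP, and hence NP-complete, if and only if* LENGTH SUM *is in NP.*

**Proof:** Suppose LENGTH SUM is in NP. Scale $S$ and $B$ to clear denominators, guess the partition, test the hulls, and guess a certificate that the cost is below the bound.

For the converse we reduce LENGTH SUM to the clustering problem. Let $D$ be one more than the sum of the absolute values of all coordinates of the $v_i$, so that $\sum_i\|v_i\|<D$. Let $S$ consist of the $k$ pairs $\{(3Di,0),\,(3Di,0)+v_i\}$, let $p=k$, and keep $B$.

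The partition into these pairs is CH-DISJOINT and costs $\sum_i\|v_i\|$. Any other partition into $k$ groups puts points of two different pairs together, and so costs more than $D$. The optimum is therefore $\sum_i\|v_i\|$, and the two instances have the same answer. □

## 5 Final Remarks

The instances of Section 3 consist of distinct, unweighted integer points, and all their numbers are polynomially bounded. The hardness is therefore strong. It also covers the weighted criterion defined in [2], by taking all weights equal to 1.

The passage from a partition to a colouring never uses disjointness of the hulls. So the same argument proves that unrestricted TWGD is NP-hard in the plane. Hardness of the unrestricted Euclidean problem is attributed in [2] to Křivánek [6].
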